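# Oracle inequalities without remainder for density estimation and deconvolution with Meyer wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that hard thresholding of empirical Meyer wavelet coefficients, applied at all scales with data-driven thresholds, mimics the ideal diagonal estimator for every density. For $1<p<\infty$, every density in $L^p(\mathbb R^d)$ and every sample size $n\ge n_0$, its $L^p$ error is at most $C\sqrt{\log n}$ times that of the oracle. There is no additive remainder, and $C$ and $n_0$ do not depend on the density, which need not be bounded, smooth or compactly supported. The result covers direct observations. It also covers deconvolution with known, isotropically ordinary smooth errors whose characteristic function satisfies Mikhlin-type derivative bounds. The tuning constant of the thresholds must exceed an explicit value. For $p\ge2$, neither this value nor the factor $\sqrt{\log n}$ can be lowered. The same inequality is impossible for the Haar basis, whatever the estimator.

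## 1 Introduction

Let $X_1,\dots,X_n$ be independent variables with unknown density $f$ on $\mathbb R^d$. In direct density estimation they are observed. In density deconvolution one observes
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the errors are iid, independent of the $X_i$, and have a known law.

Let $\beta_\lambda$ be the coefficients of $f$ in an orthonormal basis, and let $\hat\beta_\lambda$ be unbiased estimators with variances $\sigma_\lambda^2$. An oracle who knows $f$ keeps $\hat\beta_\lambda$ only when $\beta_\lambda^2\ge\sigma_\lambda^2$. Its quadratic risk is
$$\sum_\lambda\min(\beta_\lambda^2,\sigma_\lambda^2). \tag{1.2}$$
In Gaussian regression, Donoho and Johnstone (1994) showed that thresholding attains (1.2) up to a logarithmic factor and a small additive term. For densities the benchmark is more demanding, since $\sigma_\lambda^2$ depends on $f$ and on the location, and can be arbitrarily small.

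The first wavelet density estimators used deterministic thresholds. See Donoho, Johnstone, Kerkyacharian and Picard (1996) and, for deconvolution, Pensky and Vidakovic (1999) and Fan and Koo (2002). Juditsky and Lambert-Lacroix (2004) used thresholds based on estimated variances.

Reynaud-Bouret and Rivoirard (2010), for Poisson intensities, and Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011), for densities, proved oracle inequalities with the true variances and no support condition. They use direct observations, piecewise constant analysing wavelets, a maximal resolution level and an additive remainder. For kernel estimators, the local oracle inequalities of Goldenshluger and Lepski (2014) and Lepski and Willer (2019) cover $L^p$ losses and anisotropy, and the second covers deconvolution. They are stated with majorants of the bias and of the stochastic error, plus a remainder. Birgé (2014) studies the difficulties that unbounded densities cause under $L^2$ loss.

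The closest work to ours is Bigot (2009), who introduced random thresholds for Meyer wavelets in both models. His oracle inequalities concern bounded densities on $[0,1]$. They stop at levels $2^j\approx\sqrt n$ and have a remainder involving $\|f\|_\infty$. He also identifies the obstacle to using the argument of Reynaud-Bouret and Rivoirard: it needs a wavelet that is bounded away from zero on its support. A smooth wavelet has zeros. When the observations concentrate near them, its variance can be much smaller than the square of any reliable threshold.

Our first contribution is to show that this obstacle disappears when all coefficients are considered together (Theorem 3.3). A law that gives one coefficient an abnormally small variance must be irregular at some other scale, and the oracle pays for that irregularity. The proof uses the positivity of $f$ and the analyticity of band-limited functions. It combines a covering argument with a blow-up argument of the kind used in regularity theory (Simon, 1997). The passage to $L^p$ uses the iteration of Rubio de Francia (1984).

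The second contribution is an oracle inequality with no remainder, valid for all densities in $L^p(\mathbb R^d)$, $1<p<\infty$ (Theorems 3.1 and 3.2). It holds for direct observations and for errors satisfying Assumption 2.1 below. The thresholds are those of Bigot (2009), with a large enough tuning constant. No coarse level, fine level or support has to be chosen.

Third, for $p\ge2$ we show that the logarithmic factor and our lower limit on the tuning constant are sharp. We also show that the inequality fails for other bases.

Section 2 defines the estimator and Section 3 states the oracle inequalities. Section 4 discusses their optimality. All proofs are in the Appendix.

## 2 Estimation with Meyer wavelets at all scales

### 2.1 Wavelet decomposition

Write $\mathcal Fg(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Let $\psi^e$, $1\le e<2^d$, be the real tensor-product Meyer wavelets built from a $C^\infty$ window, so that $\mathcal F\psi^e\in C_c^\infty(\mathbb R^d\setminus\{0\})$. For $\lambda=(j,k,e)$ with $j\in\mathbb Z$ and $k\in\mathbb Z^d$, set
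$$\psi_\lambda(x)=2^{jd/2}\psi^e(2^jx-k),\quad r_\lambda=2^{-j},\quad x_\lambda=2^{-j}k,\quad Q_\lambda=x_\lambda+[0,r_\lambda)^d .$$
These functions form an orthonormal basis of $L^2(\mathbb R^d)$. We put $\beta_\lambda=\int f\psi_\lambda$.

For a nonnegative sequence $a=(a_\lambda)$, let
$$G(a)=\Big(\sum_\lambda a_\lambda|Q_\lambda|^{-1}\mathbf 1_{Q_\lambda}\Big)^{1/2}.$$
For $1<p<\infty$, the wavelets form an unconditional basis of $L^p$, and (Meyer, 1992, Chapter 6)
$$\Big\|\sum_\lambda b_\lambda\psi_\lambda\Big\|_p\asymp\|G(b^2)\|_p . \tag{2.1}$$

### 2.2 Empirical coefficients

Let $h(\xi)=\mathbb Ee^{i\xi\cdot\epsilon_1}$.

**Assumption 2.1.** The function $h$ has no zeros and is smooth outside the origin. There are $\nu\ge0$, $\rho>0$ and constants $L_{\mathbf m}$ such that, for all $\xi\ne0$ and all multi-indices $\mathbf m$,
$$|h(\xi)|\le L_0(1+\rho|\xi|)^{-\nu},\qquad |\partial^{\mathbf m}(1/h)(\xi)|\le L_{\mathbf m}(1+\rho|\xi|)^{\nu}|\xi|^{-|\mathbf m|}.$$

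Direct estimation is the case $h=1$, $\nu=0$. Other examples are Laplace and gamma errors on the line, and the laws with $h(\xi)=(1+\rho^2|\xi|^2)^{-\nu/2}$ on $\mathbb R^d$. The parameter $\rho$ is the scale of the errors. Gaussian errors are excluded, as are products of Laplace laws when $d\ge2$.

Define the real function $\tilde\psi_\lambda$ by $\mathcal F\tilde\psi_\lambda=\mathcal F\psi_\lambda/h$. Then $\mathbb E\tilde\psi_\lambda(x+\epsilon_1)=\psi_\lambda(x)$, so
$$\hat\beta_\lambda=\frac1n\sum_{i=1}^n\tilde\psi_\lambda(Y_i)$$
is unbiased for $\beta_\lambda$. We denote its variance by $\sigma_\lambda^2$ and its mean absolute error by $D_\lambda=\mathbb E|\hat\beta_\lambda-\beta_\lambda|$. Note that $D_\lambda\le\sigma_\lambda$.

### 2.3 Thresholding and the oracle

Let
$$\hat V_\lambda=\frac1{n^2}\sum_{i=1}^n\tilde\psi_\lambda(Y_i)^2,\qquad V_\lambda=\mathbb E\hat V_\lambda,\qquad \eta_\lambda=(2\pi)^{-d}\|\mathcal F\tilde\psi_\lambda\|_1\ge\|\tilde\psi_\lambda\|_\infty .$$
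Following Bigot (2009), with $\kappa=4/3+\sqrt{5/3}$, put
$$\tau_\lambda(z)=\sqrt{2z\Big(\hat V_\lambda+\sqrt{2z\hat V_\lambda\eta_\lambda^2/n^2}+\kappa z\eta_\lambda^2/n^2\Big)}+\frac{z\eta_\lambda}{3n}.$$
For a tuning constant $\delta>0$, the estimator is
$$\hat f_n=\sum_\lambda\hat\beta_\lambda\mathbf 1\{|\hat\beta_\lambda|\ge\tau_\lambda(\delta\log n)\}\,\psi_\lambda . \tag{2.2}$$
The sum runs over all $j\in\mathbb Z$. A coefficient survives only if $\sum_i|\tilde\psi_\lambda(Y_i)|/\eta_\lambda\ge(\delta/3)\log n$, so the data determine the finest level used at each location.

Our benchmark is the error of the best diagonal estimator,
$$\mathcal R_{n,p}(f)=\inf_{(c_\lambda)}\Big(\mathbb E\Big\|\sum_\lambda c_\lambda\hat\beta_\lambda\psi_\lambda-f\Big\|_p^p\Big)^{1/p}.$$
The infimum is over deterministic real weights, which may depend on $f$. The risk is taken to be infinite if the series does not define an element of $L^p$. For $p=2$, the quantity $\mathcal R_{n,2}(f)^2$ lies between one half of (1.2) and (1.2).

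## 3 Oracle inequalities

### 3.1 Direct density estimation

**Theorem 3.1.** *Suppose that the $X_i$ are observed. Let $1<p<\infty$ and $\delta>\max(p,2)/2$. There are $C$ and $n_0$, depending only on $d,p,\delta$ and the wavelets, such that for every $n\ge n_0$ and every density $f\in L^p(\mathbb R^d)$,*
$$\big(\mathbb E\|\hat f_n-f\|_p^p\big)^{1/p}\le C\sqrt{\log n}\;\mathcal R_{n,p}(f).$$

Both sides are multiplied by the same factor under a dyadic change of units. The bound is therefore equally informative for very narrow and very wide densities, which cannot be true of a bound with a fixed remainder.

### 3.2 Density deconvolution

Theorem 3.1 is a special case of the following result. Put
$$\delta^*=\max(p,2)\Big(\frac12+\frac\nu d\Big).$$

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. Let $1<p<\infty$ and $\delta>\delta^*$. There are $C$ and $n_0$, depending only on $d,p,\delta,\nu,(L_{\mathbf m})$ and the wavelets, such that for every $n\ge n_0$ and every density $f\in L^p(\mathbb R^d)$,*
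$$\big(\mathbb E\|\hat f_n-f\|_p^p\big)^{1/p}\le C\sqrt{\log n}\;\mathcal R_{n,p}(f). \tag{3.1}$$
*For $p=2$ one also has*
$$\mathbb E\|\hat f_n-f\|_2^2\le C\sum_\lambda\min\big(\beta_\lambda^2,\ \log(n)\,\sigma_\lambda^2\big). \tag{3.2}$$

The constants do not depend on the noise scale $\rho$, which may thus vary with $n$. They come from compactness arguments and are not explicit.

The main step is a comparison between the true errors $D_\lambda$ and an envelope that ignores the zeros of the wavelets. Let $P$ be the law of $Y_1$, let $B(x,r)$ denote a closed ball, and set $M=\lceil2d+2\nu\rceil+1/2$. Define
$$A(r)=(1+\rho/r)^{2\nu}r^{-d},\qquad A_\lambda=A(r_\lambda),\qquad \pi_\lambda=\sup_{R\ge r_\lambda}(r_\lambda/R)^MP(B(x_\lambda,R)).$$
Thus $\pi_\lambda\le1$ measures the mass near $Q_\lambda$. One always has $D_\lambda^2\le\sigma_\lambda^2\le CA_\lambda\pi_\lambda/n$. The converse fails for individual coefficients, but it holds in the following global sense.

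**Theorem 3.3.** *Suppose that Assumption 2.1 holds and let $1<p<\infty$. For every $n\ge1$ and every density $f\in L^p(\mathbb R^d)$,*
$$\big\|G\big(\min(\beta_\lambda^2,A_\lambda\pi_\lambda/n)\big)\big\|_p\le C\,\big\|G\big(\min(\beta_\lambda^2,D_\lambda^2)\big)\big\|_p ,$$
*where $C$ depends only on $d,p,\nu,(L_{\mathbf m})$ and the wavelets.*

## 4 Asymptotic properties and optimality

In this section the error law is fixed, and constants may depend on it.

### 4.1 The logarithmic factor and the tuning constant

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and let $2\le p<\infty$. Then, as $n\to\infty$,*
$$\inf_{\check f}\ \sup_f\ \frac{(\mathbb E\|\check f-f\|_p^p)^{1/p}}{\mathcal R_{n,p}(f)}\asymp\sqrt{\log n},$$
*where the infimum is over all estimators and the supremum is over all densities in $L^p(\mathbb R^d)$.*

Bigot (2009) asked how small the tuning constant can be. For the estimator (2.2) and $p\ge2$, the critical value is $\delta^*$.

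**Theorem 4.2.** *Suppose that Assumption 2.1 holds. Let $2\le p<\infty$ and $0<\delta<\delta^*$. There are a bounded band-limited density $f_0$ and $c>0$ such that, for all large $n$,*
$$(\mathbb E\|\hat f_n-f_0\|_p^p)^{1/p}\ge n^c\,\mathcal R_{n,p}(f_0).$$

For $p=2$ and $\nu=0$ we have $\delta^*=1$. This is the minimal value found for Haar thresholding by Reynaud-Bouret and Rivoirard (2010) and Reynaud-Bouret et al. (2011). We do not treat $\delta=\delta^*$, and we do not claim sharpness for $p<2$.

### 4.2 The role of the basis

**Proposition 4.1.** *Consider direct estimation with $d=1$ and $p=2$.*

*(a) For the Haar basis $(j,k\in\mathbb Z)$ and any $n$, no estimator has risk bounded by a finite multiple of (1.2) for all bounded densities.*

*(b) For each $n$, there is an orthonormal basis of $L^2[0,1]$ with the following property. For every estimator there is a density $f\le2$ on $[0,1]$ at which (1.2) is at most $5/n$, while the quadratic risk of the estimator is at least $cn^{-3/4}$. Here $c>0$ is absolute.*

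So the Haar basis needs a remainder, and for general bases even a remainder of order $1/n$ is not enough.

## Appendix

We write $a\lesssim b$ for $a\le Cb$. Until Section A.4, constants depend only on the quantities listed in Theorem 3.2. The law $P$ is absolutely continuous, so $r\mapsto P(B(x,r))$ is continuous.

Put $\bar p=\max(p,2)$. Since $\delta>\delta^*$, we can fix $\delta'<\delta$, then $q$, then $\theta$, such that
$$1+2\nu/d<q-1<2\delta'/\bar p,\qquad d-1<\theta<d,\qquad q\theta>2d+2\nu .$$
For Theorem 3.3, which does not involve $\delta$, take $\delta=\delta^*+1$.

### A.1 Technical lemmas

For $r\le R$ we have
$$(R/r)^d\le A(r)/A(R)\le(R/r)^{d+2\nu}. \tag{A.1}$$

Let $m_r(\xi)=(1+\rho/r)^{-\nu}/h(\xi/r)$. The ratio $(1+\rho|\xi|/r)/(1+\rho/r)$ lies between $1$ and $|\xi|$. By Assumption 2.1, the functions $m_r$, $1/m_r$ and their derivatives are therefore bounded on compact subsets of $\mathbb R^d\setminus\{0\}$, uniformly in $r$ and $\rho$. A change of variables gives
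$$\tilde\psi_\lambda(x_\lambda+r_\lambda y)=A_\lambda^{1/2}\,\mathcal F^{-1}[m_{r_\lambda}\mathcal F\psi^e](y). \tag{A.2}$$
Consequently
$$|\tilde\psi_\lambda(y)|\lesssim A_\lambda^{1/2}\Big(1+\frac{|y-x_\lambda|}{r_\lambda}\Big)^{-M-1},\qquad\eta_\lambda^2\asymp A_\lambda,\qquad\|\tilde\psi_\lambda\|_2^2\asymp A_\lambda r_\lambda^d . \tag{A.3}$$
Summing over dyadic annuli around $x_\lambda$, we obtain
$$|\beta_\lambda|\le\mathbb E|\tilde\psi_\lambda(Y_1)|\lesssim A_\lambda^{1/2}\pi_\lambda . \tag{A.4}$$

The first lemma is due to Bigot (2009). We recall its short proof.

**Lemma A.1.** *For $z>0$, $\ \mathbb P(|\hat\beta_\lambda-\beta_\lambda|>\tau_\lambda(z))\le3e^{-z}$.*

**Proof.** We drop the index $\lambda$ and put $w=z\eta^2/n^2$. Apply Bernstein's inequality (Massart, 2007, Proposition 2.9) to $\pm\tilde\psi(Y_i)$ and to $-\tilde\psi(Y_i)^2$. With probability at least $1-3e^{-z}$,
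$$|\hat\beta-\beta|\le\sqrt{2zV}+\frac{z\eta}{3n}\qquad\text{and}\qquad V\le\hat V+\sqrt{2wV}+\frac w3 .$$
The second inequality gives $\sqrt V\le\sqrt{\hat V+5w/6}+\sqrt{w/2}$, hence $V\le\hat V+\sqrt{2w\hat V}+\kappa w$. ∎

It follows from the definition that $\tau_\lambda(z)/\sqrt z$ increases with $z$, and that
$$\frac{z\eta_\lambda}{3n}\le\tau_\lambda(z)\le\sqrt{2z\hat V_\lambda}+\frac{3z\eta_\lambda}n . \tag{A.5}$$

**Lemma A.2.** *Let $E_\lambda$ be the difference between the coefficient of $\psi_\lambda$ in (2.2) and $\beta_\lambda$. For $n\ge n_0$,*
$$(\mathbb E|E_\lambda|^{\bar p})^{2/\bar p}\lesssim\min\Big(\beta_\lambda^2,\frac{\log n}nA_\lambda\pi_\lambda\Big)+\frac{\beta_\lambda^2+A_\lambda\pi_\lambda^q}n .$$

**Proof.** We drop $\lambda$, and in this proof $\|\cdot\|_s$ denotes the $L^s$ norm of a random variable. Put $z=\delta\log n$, $\tau=\tau(z)$, $t=\log(n)/n$ and $W_i=\tilde\psi(Y_i)/\eta\in[-1,1]$. Let $\mu=n\mathbb E|W_1|$, so that $\mu\lesssim n\pi$ by (A.4). For fixed $s\ge2$, Rosenthal's inequality gives
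$$\|\hat\beta-\beta\|_s^2+\|\hat V\|_s\lesssim(\eta/n)^2\max(\mu,1). \tag{A.6}$$
Let $c=\sqrt{\delta'/\delta}<1$ and $\Omega=\{|\hat\beta-\beta|\le c\tau\}$. Since $c\tau\ge\tau(\delta'\log n)$, Lemma A.1 gives $\mathbb P(\Omega^c)\le3n^{-\delta'}$.

*On $\Omega$.* If the coefficient is kept, then $|\beta|\ge(1-c)\tau$ and $|E|\le\tau$. Otherwise $|E|=|\beta|\le2\tau$. In both cases $|E|\lesssim\min(|\beta|,\tau)$. By (A.5) and (A.6),
$$\|E\mathbf 1_\Omega\|_{\bar p}^2\lesssim\min\big(\beta^2,A(t\pi+t^2)\big).$$
If $\pi\ge t$, then $t^2\le t\pi$. If $\pi<t$, then $\beta^2\lesssim At\pi$ by (A.4). In either case the bound is $\lesssim\min(\beta^2,tA\pi)$.

*On $\Omega^c$, coefficient discarded.* The contribution is at most $\beta^2(3n^{-\delta'})^{2/\bar p}\lesssim\beta^2/n$.

*On $\Omega^c$, coefficient kept.* Choose $s$ so large that $2\delta'(1/\bar p-2/s)\ge q-1$. By Hölder's inequality and (A.6), the contribution is
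$$\lesssim(\eta/n)^2\max(\mu,1)\;n^{1-q}\;\mathbb P(|\hat\beta|\ge\tau)^{2/s}.$$
Suppose that $\mu<1$ and $z\ge3e$. Then (A.5) and Chernoff's bound give
$$\mathbb P(|\hat\beta|\ge\tau)\le\mathbb P\Big(\sum_i|W_i|\ge z/3\Big)\le(3e\mu/z)^{z/3}\le\mu^{z/3}.$$
Choose $n_0$ so that $z\ge3e$ and $2z/(3s)\ge q$ for $n\ge n_0$. Then, for every value of $\mu$, the contribution is $\lesssim(\eta/n)^2n^{1-q}\mu^q\lesssim A\pi^q/n$. ∎

We now turn to the geometry of $P$. Let $T$ be a nonnegative polynomial of degree at most $\lfloor M\rfloor-d$, with $\int_{B(0,1)}T=1$. Equivalence of norms on polynomials and scaling give, for $K\ge1$,
$$\int_{B(0,K)}T\gtrsim K^d,\qquad\int_{B(0,1/K)}T\gtrsim K^{-\lfloor M\rfloor}.$$
Since $\theta<d$ and $\lfloor M\rfloor<M$, we can fix $K\ge2$ such that every such $T$ satisfies
$$\int_{B(0,K)}T>K^\theta,\qquad\int_{B(0,1/K)}T>K^{-M}. \tag{A.7}$$

Let $B=B(x,r)$ with $P(B)>0$, and write $sB=B(x,sr)$. We use four notions.

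- $B$ is *tame* if $P(sB)\le s^MP(B)$ for all $s\ge1$.
- $B$ is *singular* if it is tame and either $P(KB)\le K^\theta P(B)$ (a peak) or $P(K^{-1}B)\le K^{-M}P(B)$ (a hole).
- For $0<\alpha<1$, $B$ is *$\alpha$-diffuse* if at least half of its mass lies on the set of $y\in B$ such that $P(B(y,sr))\le\alpha^{-1}s^\theta P(B)$ for all $0<s\le1$.
- An index $\lambda$ is *$N$-close* to $B$ if $1/N\le r_\lambda/r\le N$ and $|x_\lambda-x|\le Nr$.

**Lemma A.3.** *There is a constant $N$ such that every singular ball $B=B(x,r)$ has an $N$-close index $\lambda$ with $\beta_\lambda^2\gtrsim A(r)P(B)^2$.*

**Proof.** Consider all rescaled measures $P(x+r\,\cdot)/P(B)$, where $P$ is any law and $B$ is any of its singular balls. Let $\mathcal K$ be their closure for vague convergence. Each $\mu\in\mathcal K$ satisfies $\mu(B(0,s))\le s^M$ for $s\ge1$. Hence $\mathcal K$ is compact, and $\mu\mapsto\int w\,d\mu$ is continuous on $\mathcal K$ for every Schwartz function $w$.

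No $\mu\in\mathcal K$ has a polynomial density. Such a density would have degree at most $\lfloor M\rfloor-d$. Spheres would be $\mu$-null, so masses of balls would pass to the limit, and the peak or hole condition would contradict (A.7).

The tempered distribution $\mathcal F\mu$ is therefore not supported at the origin. So $\int w\,d\mu\neq0$ for some $w$ with $\mathcal Fw\in C_c^\infty(\mathbb R^d\setminus\{0\})$. By compactness, there are a finite family of such functions and $c_0>0$ such that, for every singular $B$, some member $w$ satisfies
$$\big|\mathbb E\,w\big((Y_1-x)/r\big)\big|\ge c_0P(B).$$

The left side equals $|\int fg|$, where
$$g(x+ry)=(1+\rho/r)^{-\nu}\,\mathcal F^{-1}[\mathcal Fw/m_r](y).$$
The coefficients $g_\lambda=\int g\psi_\lambda$ vanish unless $r_\lambda\asymp r$, because the spectra are otherwise disjoint. For the remaining indices, put $b_\lambda=1+|x_\lambda-x|/r$. Then
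$$|g_\lambda|\lesssim A(r)^{-1/2}b_\lambda^{-M-d-1},\qquad|\beta_\lambda|\lesssim A(r)^{1/2}P(B)\,b_\lambda^{M}.$$
The first bound follows from rapid decay, and the second from (A.4) and tameness.

The series $g=\sum g_\lambda\psi_\lambda$ converges uniformly, so $c_0P(B)\le\sum|g_\lambda\beta_\lambda|$. For $N$ large enough, the indices that are not $N$-close contribute at most $c_0P(B)/2$. A bounded number of indices remain, and one of them has the required size. ∎

**Lemma A.4.** *For every $N$ and $\alpha$ there is $c(N,\alpha)>0$ such that, if $B=B(x,r)$ is $\alpha$-diffuse and $\lambda$ is $N$-close to $B$, then*
$$D_\lambda^2\ge c(N,\alpha)\,A(r)P(B)\min(P(B),1/n).$$

**Proof.** Let $v(y)=A(r)^{-1/2}\tilde\psi_\lambda(x+ry)$. By (A.2), $\mathcal Fv$ has support in a fixed ball, has uniformly bounded derivatives of each order, and has $L^2$ norm bounded below. So $v$ lies in a fixed compact set $\mathcal V$ of nonzero band-limited Schwartz functions.

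Every element of $\mathcal V$ is real analytic and nonconstant. Each of its level sets $\{v=b\}$ lies in a countable union of smooth hypersurfaces. Indeed, at each point of this set some derivative of $v-b$, possibly of order zero, vanishes and has nonzero gradient. Level sets thus have Hausdorff dimension at most $d-1$.

Restrict $P/P(B)$ to the set in the definition of diffuseness, and rescale it to the unit ball. The resulting measure $\mu$ has total mass in $[1/2,1]$, and it gives mass at most $\alpha^{-1}(2s)^\theta$ to every ball of radius $s$. The measures on the unit ball with these two properties form a weakly compact set. Since $\theta>d-1$, none of them charges a level set of an element of $\mathcal V$.

The continuous function
$$(v,\mu)\mapsto\min_{b\in\mathbb R}\int(v-b)^2d\mu$$
is therefore positive on a compact set, and so it is bounded below. As $\mathcal V$ is uniformly bounded, there is $c_1=c_1(N,\alpha)>0$ with $\mu(|v-b|\ge c_1)\ge c_1$ for all real $b$. In particular,
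$$\mathbb P\big(|\tilde\psi_\lambda(Y_1)-\beta_\lambda|\ge c_1A(r)^{1/2}\big)\ge c_1P(B).$$

Let $Z$ be the number of observations for which this event occurs, and let $m=\mathbb EZ\ge c_1nP(B)$. The Marcinkiewicz–Zygmund inequality and Hölder's inequality give
$$nD_\lambda\gtrsim c_1A(r)^{1/2}\,\mathbb E\sqrt Z,\qquad\mathbb E\sqrt Z\ge\frac{m^{3/2}}{(\mathbb EZ^2)^{1/2}}\ge\frac m{\sqrt{1+m}}.$$
The lemma follows. ∎

**Lemma A.5.** *Let $\alpha\le2^{-M}K^{-\theta}$, and let $B=B(x,r)$ be tame but not $\alpha$-diffuse. Then there are disjoint singular balls $B_i$, centred in $B$ and of radii $s_ir\le r$, such that*
$$\sum_iP(B_i)\ge\frac{P(B)}{2\cdot5^M},\qquad\Delta_i:=\frac{P(B_i)}{s_i^dP(B)}\ge\alpha^{-1}s_i^{\theta-d}.$$

**Proof.** More than half of the mass of $B$ lies on points $y$ where
$$\sup_{0<s\le1}s^{-\theta}P(B(y,sr))>\alpha^{-1}P(B).$$
By Lebesgue's differentiation theorem and $\theta<d$, the function under the supremum tends to zero as $s\to0$, for $P$-almost every $y$. For such $y$, the supremum is attained at some $s=s(y)$. Put $B_y=B(y,sr)$. Then
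$$\alpha^{-1}s^\theta P(B)<P(B_y)\le P(2B)\le2^MP(B).$$
This gives the stated bound on $\Delta_i$, and it shows that $s\le1/K$.

For $1\le a\le1/s$, maximality gives $P(aB_y)\le a^\theta P(B_y)$. This includes $a=K$. For $a>1/s$,
$$P(aB_y)\le P(2asB)\le(2as)^MP(B)\le2^M\alpha s^{M-\theta}a^MP(B_y)\le a^MP(B_y).$$
So $B_y$ is tame and is a peak.

By Vitali's covering lemma, there is a countable disjoint subfamily $(B_i)$ such that the balls $5B_i$ cover all these points $y$. Since $P(5B_i)\le5^MP(B_i)$, the bound on the total mass follows. ∎

To treat all values of $p$ together, we use weights. Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator over cubes, and let $\langle u\rangle_E$ be the average of $u$ on $E$. A positive locally integrable function $u$ is *admissible* if $\mathcal Mu\le C_*u$ almost everywhere, where $C_*=C_*(p,d)$ is fixed in the next proof.

Put $\gamma=1$ if $p\ge2$, and $\gamma=p-2$ if $p<2$. Write
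$$\omega(E)=\langle u\rangle_E^\gamma,\qquad\omega_\lambda=\omega(Q_\lambda).$$
If $E,E'$ are balls or cubes and $E'$ lies in a fixed dilate of $E$, admissibility gives
$$\langle u\rangle_E\lesssim\langle u\rangle_{E'}. \tag{A.8}$$
So $\omega$ takes comparable values on nearby sets of comparable size. Moreover, for a dyadic cube $Q$ of side $\ell(Q)$ and $i\ge0$,
$$\sum_{Q_\lambda\subset Q,\ r_\lambda=2^{-i}\ell(Q)}\omega_\lambda\lesssim2^{id}\omega(Q). \tag{A.9}$$
This follows from additivity when $\gamma=1$, and from (A.8) when $\gamma<0$.

**Lemma A.6.** *Let $f\in L^p$, and let $a,a'$ be nonnegative sequences. Suppose that $\sum\omega_\lambda a_\lambda\lesssim\sum\omega_\lambda a'_\lambda$ for every admissible $u$ with $\sum\omega_\lambda\beta_\lambda^2<\infty$. Then $\|G(a)\|_p\lesssim\|G(a')\|_p$.*

**Proof.** For $p=2$, take $u=1$.

Otherwise, for a nonzero $g\ge0$ in $L^s$ with $1<s<\infty$, let
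$$u=\sum_{i\ge0}\frac{\mathcal M^ig}{(2\|\mathcal M\|_{s\to s})^i}.$$
Then $g\le u$, $\|u\|_s\le2\|g\|_s$ and $\mathcal Mu\le2\|\mathcal M\|_{s\to s}u$. This defines $C_*$, with $s$ chosen as follows.

For $p>2$, let $s$ be conjugate to $p/2$ and let $\|g\|_s=1$. We have $\sum\omega_\lambda\beta_\lambda^2=\int G(\beta^2)^2u<\infty$. Hence
$$\int G(a)^2g\le\sum\omega_\lambda a_\lambda\lesssim\int G(a')^2u\le2\|G(a')\|_p^2,$$
and duality concludes.

For $p<2$, we may assume that $G(a')\in L^p$. Take $s=p$ and $g=G(a')+\zeta G(\beta^2)$ with $\zeta>0$. Jensen's inequality and admissibility give $\omega_\lambda\asymp\langle u^{p-2}\rangle_{Q_\lambda}$. Therefore $\sum\omega_\lambda\beta_\lambda^2\lesssim\zeta^{-2}\int u^p<\infty$, and
$$\int G(a)^2u^{p-2}\lesssim\int G(a')^2u^{p-2}\le\int u^p.$$
By Hölder's inequality,
$$\int G(a)^p\le\Big(\int G(a)^2u^{p-2}\Big)^{p/2}\Big(\int u^p\Big)^{1-p/2}\lesssim\|g\|_p^p .$$
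Let $\zeta\to0$. ∎

### A.2 Proof of Theorem 3.3

By Lemma A.6, the theorem follows from (A.10) below. Inequality (A.11) is needed for Theorem 3.2.

**Proposition A.1.** *If $u$ is admissible and $\sum\omega_\lambda\beta_\lambda^2<\infty$, then*
$$\sum_\lambda\omega_\lambda\min(\beta_\lambda^2,A_\lambda\pi_\lambda/n)\lesssim\mathcal O:=\sum_\lambda\omega_\lambda\min(\beta_\lambda^2,D_\lambda^2), \tag{A.10}$$
$$\sum_\lambda\omega_\lambda A_\lambda\pi_\lambda^q\lesssim\sum_\lambda\omega_\lambda\beta_\lambda^2 . \tag{A.11}$$

**Proof.** Give the ball $B=B(x,r)$ the cost
$$H(B)=\omega(B)A(r)P(B)\min(P(B),1/n).$$
Its *cell* is the dyadic cube $Q$ containing $x$ with $\ell(Q)\le r<2\ell(Q)$. Among the balls with cell $Q$, let $S_Q$ be the supremum of $H$ over the singular ones. Let $U_Q$ be its supremum over those that are tame and not $\alpha$-diffuse. Empty suprema are zero, and $\alpha$ will be chosen in Step 1. Put $S=\sum_QS_Q$ and $U=\sum_QU_Q$.

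A given index is $N$-close to balls from only a bounded number of cells. Lemma A.3 therefore gives, for every $n\ge1$,
$$S\lesssim\sum_\lambda\omega_\lambda\beta_\lambda^2<\infty. \tag{A.12}$$

*Step 1: for small $\alpha$, $U\le S/2$.* Constants in this step do not depend on $\alpha$. Let $B=B(x,r)$ be tame and not $\alpha$-diffuse, and take the balls $B_i$ of Lemma A.5.

If $\gamma=1$, then $\omega(B_i)\gtrsim\omega(B)$ by (A.8).

If $\gamma<0$, discard the balls for which
$$\frac{\int_{B_i}u}{\int_{2B}u}>4\cdot5^M\,\frac{P(B_i)}{P(B)}.$$
The $B_i$ are disjoint subsets of $2B$, so the discarded balls have total mass at most $P(B)/(4\cdot5^M)$. The others satisfy $\langle u\rangle_{B_i}\lesssim\Delta_i\langle u\rangle_B$, and hence $\omega(B_i)\gtrsim\Delta_i^\gamma\omega(B)$.

Put $\iota=\min(1,p-1)>0$. In both cases the remaining balls satisfy $\sum P(B_i)\gtrsim P(B)$ and, by (A.1),
$$\omega(B_i)A(s_ir)P(B_i)\gtrsim\Delta_i^\iota\,\omega(B)A(r)P(B).$$
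By subadditivity, $\min(P(B),1/n)\lesssim\sum_i\min(P(B_i),1/n)$. Thus
$$H(B)\lesssim\sum_i\Delta_i^{-\iota}H(B_i)\le\alpha^\iota\sum_is_i^{(d-\theta)\iota}H(B_i).$$
Only a bounded number of disjoint balls can share a cell. Hence
$$U_Q\lesssim\alpha^\iota\sum_{Q'}\Big(\frac{\ell(Q')}{\ell(Q)}\Big)^{(d-\theta)\iota}S_{Q'},$$
where $Q'$ runs over the dyadic cubes with $\ell(Q')\le\ell(Q)$ and $\operatorname{dist}(Q',Q)\le2\ell(Q)$.

Each $Q'$ occurs for a bounded number of cubes $Q$ of each size. Summing a geometric series gives $U\le C_1\alpha^\iota S$. We now fix $\alpha\le2^{-M}K^{-\theta}$ with $C_1\alpha^\iota\le1/2$.

*Step 2: $S+U\lesssim\mathcal O$.* Let $B$ be singular and $\alpha$-diffuse. Lemma A.4 applies to the index $\lambda$ provided by Lemma A.3, so
$$H(B)\lesssim\omega_\lambda\min(\beta_\lambda^2,D_\lambda^2).$$
Any other singular ball with cell $Q$ has cost at most $U_Q$. Therefore $S\le C\mathcal O+U\le C\mathcal O+S/2$. Since $S$ is finite by (A.12), the claim follows.

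*Step 3: a summation bound.* Suppose that each $\lambda$ in a set $\Lambda$ is given a singular ball $B_\lambda=B(x_\lambda,R_\lambda)$ with $R_\lambda\ge r_\lambda$. Then, for fixed $b>2d+2\nu$,
$$\sum_{\lambda\in\Lambda}\omega_\lambda A_\lambda\Big(\frac{r_\lambda}{R_\lambda}\Big)^bP(B_\lambda)\min(P(B_\lambda),1/n)\lesssim S. \tag{A.13}$$
To see this, group the indices by the cell $Q$ of $B_\lambda$, which contains $Q_\lambda$. By (A.1) and (A.9), those with $r_\lambda=2^{-i}\ell(Q)$ contribute $\lesssim2^{i(2d+2\nu-b)}S_Q$. This is summable over $i\ge0$.

*Step 4: proof of (A.10).* Let $R_\lambda$ attain the supremum defining $\pi_\lambda$, and put $B_\lambda=B(x_\lambda,R_\lambda)$. By maximality, $B_\lambda$ is tame. By (A.4),
$$a_\lambda:=\min(\beta_\lambda^2,A_\lambda\pi_\lambda/n)\lesssim A_\lambda\Big(\frac{r_\lambda}{R_\lambda}\Big)^MP(B_\lambda)\min(P(B_\lambda),1/n).$$
There are three cases.

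1. If $R_\lambda\ge Kr_\lambda$, maximality shows that $B_\lambda$ is a hole. By (A.13) with $b=M$, these indices contribute $\lesssim S$ to $\sum\omega_\lambda a_\lambda$.
2. If $R_\lambda<Kr_\lambda$ and $B_\lambda$ is not $\alpha$-diffuse, then $\omega_\lambda a_\lambda\lesssim H(B_\lambda)$. Each cell arises from a bounded number of such indices, so they contribute $\lesssim U$.
3. If $R_\lambda<Kr_\lambda$ and $B_\lambda$ is $\alpha$-diffuse, then $\lambda$ is $K$-close to $B_\lambda$. Lemma A.4 gives $a_\lambda\lesssim\min(\beta_\lambda^2,D_\lambda^2)$.

Together with Step 2, this proves (A.10).

*Step 5: proof of (A.11).* Now let $R_\lambda$ maximise $R^{-\theta}P(B(x_\lambda,R))$ over $R\ge r_\lambda$. The ball $B_\lambda=B(x_\lambda,R_\lambda)$ is tame and is a peak. Since $\theta<M$ and $q\ge2$,
$$\pi_\lambda^q\le(r_\lambda/R_\lambda)^{q\theta}P(B_\lambda)^2 .$$
Apply (A.13) and (A.12) with $n=1$ and $b=q\theta$. ∎

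### A.3 Proof of Theorems 3.1 and 3.2

Put $t=\log(n)/n$. Use (2.1), followed by Minkowski's inequality if $p\ge2$ or Jensen's inequality if $p<2$. This gives
$$(\mathbb E\|\hat f_n-f\|_p^p)^{1/p}\lesssim\big\|G\big((\mathbb E|E_\lambda|^{\bar p})^{2/\bar p}\big)\big\|_p .$$
We bound the right side with Lemma A.2. By (A.11) and Lemma A.6, $\|G(A_\lambda\pi_\lambda^q)\|_p\lesssim\|G(\beta^2)\|_p$. Moreover, (A.4) and $\pi_\lambda\le1$ give $\beta_\lambda^2/n\lesssim\min(\beta_\lambda^2,A_\lambda\pi_\lambda/n)$. Both extra terms of Lemma A.2 are thus absorbed, and
$$(\mathbb E\|\hat f_n-f\|_p^p)^{1/p}\lesssim\big\|G\big(\min(\beta_\lambda^2,tA_\lambda\pi_\lambda)\big)\big\|_p . \tag{A.14}$$
The right side is finite, so the same computation shows that (2.2) converges in $L^p$ almost surely. By Theorem 3.3, it is
$$\lesssim\sqrt{\log n}\,\big\|G\big(\min(\beta_\lambda^2,D_\lambda^2)\big)\big\|_p .$$

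It remains to compare this with the oracle. For any real $c$,
$$\mathbb E|c\hat\beta_\lambda-\beta_\lambda|\ge\max\big(|1-c|\,|\beta_\lambda|,\ |c|D_\lambda/2\big)\ge\tfrac14\min(|\beta_\lambda|,D_\lambda).$$
The map $b\mapsto\|G(b^2)\|_p$ is a norm and is monotone in each $|b_\lambda|$. Hence (2.1) and Jensen's inequality give
$$\mathcal R_{n,p}(f)\gtrsim\big\|G\big(\min(\beta_\lambda^2,D_\lambda^2)\big)\big\|_p . \tag{A.15}$$
This proves (3.1). Since every $\pi_\lambda$ is positive, (A.15) and Theorem 3.3 also show that $\mathcal R_{n,p}(f)>0$.

For (3.2), apply Theorem 3.3 to (A.14) with $p=2$ and with sample size $n'=\lceil1/t\rceil$. We have $t\le2/n'$. At sample size $n'$, the squared mean absolute error is at most $n\sigma_\lambda^2/n'\le\log(n)\sigma_\lambda^2$. ∎

### A.4 Proof of Theorems 4.1 and 4.2

Let $f_0$ be the density proportional to
$$\prod_{i=1}^d\Big(\frac{\sin^2x_i}{x_i^2}+\frac{\cos^2x_i}{(x_i-\pi/2)^2}\Big).$$
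It is bounded and band-limited, and $f_0(x)\gtrsim(1+|x|)^{-2d}$. The density of $Y_1$ under $f_0$ obeys the same upper and lower bounds. The wavelet coefficients of $f_0$ vanish above some level $j_0$.

By (A.3), $\sum_{j\le j_0}\sum_{k,e}\tilde\psi_\lambda(y)^2$ is bounded in $y$. So, under any density, $\sum_{j\le j_0}\sum_{k,e}(\hat\beta_\lambda-\beta_\lambda)\psi_\lambda$ is an average of $n$ independent, centred, bounded vectors of $L^2$. It is also band-limited, so its $L^p$ norm is at most a constant times its $L^2$ norm. Thus
$$\mathbb E\Big\|\sum_{j\le j_0}\sum_{k,e}(\hat\beta_\lambda-\beta_\lambda)\psi_\lambda\Big\|_p^p\lesssim n^{-p/2},\qquad\mathcal R_{n,p}(f_0)\lesssim n^{-1/2}. \tag{A.16}$$
For $j>\max(j_0,0)$, let $\Lambda_j$ be the set of the $2^{jd}$ indices at level $j$ with $e=1$ and $x_\lambda\in[0,1)^d$.

**Proof of Theorem 4.1.** The upper bound is Theorem 3.2. For the lower bound, take
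$$2^j\asymp n^{1/(4\nu+2d)},\qquad b=c\,2^{j\nu}\sqrt{\log(n)/n},\qquad f_\lambda=f_0+b\psi_\lambda\quad(\lambda\in\Lambda_j).$$
Since $b2^{jd/2}\to0$ and $\psi_\lambda$ decays rapidly, the $f_\lambda$ are uniformly bounded densities for large $n$. Put $w_j=2^{jd(1/2-1/p)}\ge1$. By (2.1), these densities and $f_0$ are at mutual $L^p$ distance $\gtrsim bw_j$.

The argument giving (A.3), with $1/m_r$ in place of $m_r$, shows that
$$|\mathbb E\psi_\lambda(y-\epsilon_1)|\lesssim2^{-j\nu+jd/2}(1+2^j|y-x_\lambda|)^{-M-1}.$$
The $\chi^2$ divergence of the law of $Y_1$ under $f_\lambda$ from its law under $f_0$ is therefore $\lesssim b^22^{-2j\nu}$. For $n$ observations, the Kullback–Leibler divergence is $\lesssim c^2\log n$, while $\log|\Lambda_j|\asymp\log n$. For small $c$, Fano's method (Tsybakov, 2009, Theorem 2.5) shows that every estimator has $L^p$ error $\gtrsim bw_j$ at one of these densities.

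At $f_\lambda$, the oracle may keep the levels $j\le j_0$ and the index $\lambda$. Bernstein's inequality and (A.3) give
$$(\mathbb E|\hat\beta_\lambda-\beta_\lambda|^p)^{1/p}\lesssim\sqrt{V_\lambda}+\eta_\lambda/n\lesssim2^{j\nu}/\sqrt n .$$
With (A.16), the oracle error at each of our densities is $\lesssim2^{j\nu}w_j/\sqrt n\asymp bw_j/\sqrt{\log n}$. ∎

**Proof of Theorem 4.2.** We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). Fix $\zeta>0$, and consider a sum of independent centred variables, each bounded by $a$, with total variance $V$. If $y/\sqrt V$ is large enough and $ya/V$ is small enough, depending on $\zeta$, then the sum exceeds $y$ with probability at least $\exp(-(1+\zeta)y^2/(2V))$.

Take $f=f_0$, $0<\zeta<1$, $2^{jd}\asymp n^{1-\zeta}$, $\lambda\in\Lambda_j$ and $z=\delta\log n$. Then $\beta_\lambda=0$, and (A.3) gives
$$V_\lambda\asymp2^{2j\nu}/n,\qquad\eta_\lambda^2/(n^2V_\lambda)\lesssim n^{-\zeta}.$$
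By Bernstein's inequality, $\hat V_\lambda\le(1+\zeta)V_\lambda$ except with probability at most $\exp(-cn^\zeta)$. When this bound holds and $n$ is large, (A.5) gives
$$\tau_\lambda(z)\le y:=(1+\zeta)\sqrt{2zV_\lambda}.$$
Kolmogorov's bound gives $\mathbb P(\hat\beta_\lambda>y)\ge n^{-\delta(1+\zeta)^3}$. Hence $\mathbb E|E_\lambda|^p\gtrsim V_\lambda^{p/2}n^{-\delta(1+\zeta)^3}$. By (2.1),
$$\mathbb E\|\hat f_n-f_0\|_p^p\gtrsim2^{jd(p/2-1)}\sum_{\lambda\in\Lambda_j}\mathbb E|E_\lambda|^p\gtrsim n^{-p/2}\,n^{(1-\zeta)\delta^*-\delta(1+\zeta)^3}.$$
The last exponent is positive for small $\zeta$, and (A.16) concludes the proof. ∎

### A.5 Proof of Proposition 4.1

(a) Let $f=\mathbf 1_{[0,1]}$ and $g=\frac12\mathbf 1_{[0,2]}$. Under either density, each Haar wavelet has zero coefficient or is almost surely constant. So (1.2) vanishes at both. An estimator with zero risk at $g$ equals $g$ almost surely under $g$, and hence also under $f$. Its risk at $f$ is positive.

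(b) Let $k=\lfloor n^{1/4}\rfloor$. Choose disjoint intervals $I_1,\dots,I_k$ of length $1/(4k)$ and $J_1,\dots,J_k$ of length $1/(4n)$, all inside $[0,1/2]$. The functions
$$u_i=k^{-1}\mathbf 1_{I_i}+\mathbf 1_{J_i},\qquad u_i'=\mathbf 1_{J_i}-(k^2/n)\mathbf 1_{I_i},\qquad\mathbf 1_{[1/2,1]}$$
are orthogonal. Normalise them and complete them to a basis. For $b\in\{0,1\}^k$, let
$$f_b=\sum_i\big(k^{-1}\mathbf 1_{I_i}+b_i\mathbf 1_{J_i}\big)+c_b\mathbf 1_{[1/2,1]},$$
where $c_b\in[1,2]$ makes $f_b$ a density. It lies in the span of the functions above.

Under $f_b$, the normalised $u_i$ has second moment at most $2/k$. The normalised $u_i'$ has zero coefficient if $b_i=1$, and second moment at most $k^2/n\le k^{-2}$ if $b_i=0$. The normalised $\mathbf 1_{[1/2,1]}$ has second moment at most $2$. So (1.2) is at most $5/n$.

Changing one $b_i$ moves a mass $1/(4n)$, so the laws of the two samples are at total variation distance at most $1/4$. On $J_i$, the two densities are at squared $L^2$ distance $1/(4n)$. By Assouad's lemma, the maximal risk of any estimator is $\gtrsim k/n\gtrsim n^{-3/4}$. ∎
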